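# Guaranteeing Descent with Chained LMOs

Claude

*Autonomous unpublished manuscript*

## Abstract

Many Muon variants compose several linear minimization oracles (LMOs), and such a chain can point uphill although every link points downhill. So far this has been decided one chain at a time. We ask which symmetries, shared by the links, guarantee descent for chains of every length, and answer the question for all compact groups. No invariant chain ascends if and only if the action is *polar* and the reflections in its Weyl group have no common nonzero fixed vector. For polar actions we compute the worst angle between gradient and update exactly. Spectral normalizations can be chained freely at Muon's own worst-case angle, whereas no axis-wise symmetry of a three-way tensor is safe. We also classify all chains of row normalization, column normalization, entrywise sign and matrix sign. Exactly seven of those that use the matrix sign descend in every shape.

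## 1 Introduction

The Muon optimizer (Jordan et al., 2024) moves a weight matrix against the matrix sign of its momentum, where $\operatorname{msign}(G)=UV^\top$ for a compact singular value decomposition $G=U\Sigma V^\top$. This step is an LMO over the spectral-norm ball (Pethick et al., 2025). More generally, for a norm ball $K$ in a Euclidean space $V$, define the normalization

$$N_K(g)=\text{the point of least Euclidean norm in }\arg\max_{x\in K}\langle g,x\rangle .$$

Then $-N_K$ is an LMO. Suitable balls give $\operatorname{msign}$, row normalization $\mathrm{RN}$, column normalization $\mathrm{CN}$ and the entrywise sign $\mathrm{Sgn}$, each with its usual convention at zero.

Kim, Ozkara and Park (2026) observed that the stateless forms of NorMuon, Muon+, MuonEq, AdaMuon, Muon² and Aurora are **chained LMOs**. Without momentum, these take the form

$$N=N_{K_k}\circ\cdots\circ N_{K_1},\qquad X_{t+1}=X_t-\eta_tN(\nabla f(X_t)).\tag{1}$$

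They proved convergence when the matrix sign is combined with a single row or column normalization. For several other chains they found inputs with $\langle g,N(g)\rangle<0$, which cause divergence.

These examples raise a structural question: *what must normalizations have in common so that they can be chained, in any order and to any length, without losing descent?* Symmetry is the natural candidate. Each standard normalization has a large symmetry group, and symmetry has been proposed as the principle by which to choose an optimizer (Lau and Su, 2026). Our results are the following.

- **The symmetries that guarantee descent.** We characterize the compact groups for which no chain of invariant LMOs ascends, and those for which all chains descend at a uniform angle (Theorem 1). The main step shows that the mere absence of ascent forces the space to have an analogue of the singular value decomposition.
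- **Consequences for matrices and tensors.** Two-sided orthogonal invariance is safe for matrices, but three-sided orthogonal invariance is unsafe for stacked layers (Proposition 1). Chains invariant under signed row and column permutations can imitate gradient ascent on almost every input (Proposition 2).
- **All chains of the standard normalizations.** We decide convergence for every composition of $\mathrm{RN}$, $\mathrm{CN}$, $\mathrm{Sgn}$ and $\operatorname{msign}$ (Theorem 2).

Section 2 treats symmetry, Section 3 treats the standard normalizations, and Section 4 concludes. Related work is discussed in Appendix A, and proofs are in Appendices B and C. All statements concern exact, stateless normalizations.

## 2 Symmetries that guarantee descent

### 2.1 The descent constant

Let $\Gamma\subseteq O(V)$ be a compact group. Norm balls are centrally symmetric, so we assume $-I\in\Gamma$. A *$\Gamma$-chain* is a map $N$ as in (1) in which every $K_j$ is $\Gamma$-invariant.

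**Definition 1 (Descent constant).** $c(\Gamma)$ is the infimum of $\cos\angle(g,N(g))$ over all $\Gamma$-chains $N$ and all $g\ne0$.

Propositions 1 and 2 of Kim et al. (2026) turn angles into statements about optimization.

- Suppose $\cos\angle(g,N(g))\ge c>0$ for all $g\neq0$, and rescale the outputs of $N$ to unit length. If $\nabla f$ is $L$-Lipschitz and $\Delta=f(X_0)-\inf f$, then (1) with $\eta_t=\sqrt{2\Delta/(LT)}$ satisfies $\frac1T\sum_{t<T}\|\nabla f(X_t)\|\le c^{-1}\sqrt{2L\Delta/T}$.
- Suppose $\langle g,N(g)\rangle<0$. For the convex quadratic $f(X)=\langle g,X\rangle^2/(2\|g\|^2)$ and $X_0=g/\|g\|^2$, the iteration (1) has $f(X_t)\to\infty$ whenever $\eta_t\ge0$ and $\sum_t\eta_t=\infty$.

Thus $c(\Gamma)>0$ gives one convergence rate for all $\Gamma$-chains, and $c(\Gamma)<0$ gives a divergent one. If $c(\Gamma)=0$, no chain ascends, but the angle can approach a right angle.

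### 2.2 Descent forces polarity

A *section* is a subspace $\Sigma\subseteq V$ that meets every orbit, and does so orthogonally at each intersection point. The action is *polar* if it has a section (Dadok, 1985). For example, diagonal matrices form a section for $O(m)\times O(n)$ acting on $\mathbb R^{m\times n}$.

The elements of $\Gamma$ that preserve $\Sigma$ induce a finite group $\Pi\subseteq O(\Sigma)$, the generalized Weyl group. Let $W\subseteq\Pi$ be the subgroup generated by its reflections. Their mirrors cut $\Sigma$ into congruent closed cones called *chambers*. If there are no reflections, the only chamber is $\Sigma$.

**Theorem 1.** *Let $\Gamma\subseteq O(V)$ be compact, with $-I\in\Gamma$.*

*(i) If the action is not polar, then $c(\Gamma)<0$.*

*(ii) If the action is polar with chamber $C$, then*
$$c(\Gamma)=\min_{a,b\in C\setminus\{0\}}\cos\angle(a,b).$$
*This equals $-1$ if $W$ fixes a nonzero vector. Otherwise it is $0$ if $W$ acts reducibly on $\Sigma$, and positive if $W$ acts irreducibly.*

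The proof studies the set of outputs that chains can produce from one input. Let $\nu_x$ be the normal space of the orbit $\Gamma x$ at $x$, and note that $x\in\nu_x$. Call $x$ *principal* if its stabilizer fixes $\nu_x$ pointwise. Principal points are open and dense.

Call $x$ and $y$ *matched* if $\langle x,y\rangle\ge\langle x,\gamma y\rangle$ for all $\gamma\in\Gamma$. The *leaf* $\mathcal L(x)$ of a principal point consists of all points joined to it by a finite sequence of principal points, each matched with the next. Its *flat part* is the subspace

$$F(x)=\bigcap_{z\in\mathcal L(x)}\nu_z .$$

**Lemma 1.** *$c(\Gamma)$ is the infimum of $\cos\angle(x,y)$ over principal $x$ and $y\in\mathcal L(x)$.*

**Lemma 2.** *If $y$ is principal, its component $y'$ orthogonal to $F(y)$ lies in the closure of $\mathcal L(y)$.*

So a chain can nearly erase the flat component of its input. We then show that the images of $y'$ under the symmetries of the leaf have average inner product zero with $y$. If $y'\ne0$, one of them makes an obtuse angle with $y$. The absence of ascent therefore forces $y\in F(y)$ for every principal $y$, and this makes $\nu_y$ a section.

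### 2.3 Weight matrices and stacked layers

Write $B_m$ for the group of signed $m\times m$ permutation matrices. In a product group, each factor acts on its own axis.

**Proposition 1.** *For $\ell,m,n\ge2$, the descent constants are as in Table 1.*

**Table 1: Descent constants of common symmetries.**

| Shape | Group | Examples of invariant normalizations | $c(\Gamma)$ |
|---|---|---|---|
| $m\times n$ | $O(m)\times O(n)$ | msign, all Schatten norms | $1/\sqrt{\min(m,n)}$ |
| $m\times n$ | entrywise sign changes | RN, CN, Sgn | $0$ |
| $m\times n$ | $B_m\times O(n)$ | msign, RN | $<0$ |
| $m\times n$ | $B_m\times B_n$ | msign, RN, CN, Sgn | $-1$ |
| $\ell\times m\times n$ | $O(\ell)\times O(m)\times O(n)$ | msign of any unfolding | $<0$ |
| $\ell\times m\times n$ | $O(m)\times O(n)$ on each slice, and slice permutations | slice-wise msign | $0$ |

Shrinking the group can only decrease $c(\Gamma)$. Hence no group that acts axis by axis protects cross-layer chains on the stacked tensors used by TensorChain (Kim et al., 2026). By the last row, coupling layers symmetrically through their singular values never causes ascent.

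In the fourth row, failure is not confined to exceptional gradients.

**Proposition 2.** *Let $\Gamma$ be finite and contain no reflection, and let $\dim V\ge3$. For every $\varepsilon>0$ there is a $\Gamma$-chain with $\angle(N(g),-g)\le\varepsilon$ for all $g$ outside finitely many hyperplanes.*

## 3 Chains of the standard normalizations

Theorem 1 concerns all chains with a given symmetry. An unsafe class can still contain safe chains, and for the four standard maps we can list them. Each of these maps is idempotent, so we delete immediate repetitions.

**Theorem 2.** *Let $N$ be a composition of $\mathrm{RN}$, $\mathrm{CN}$, $\mathrm{Sgn}$ and $\operatorname{msign}$ in which no two consecutive maps are equal.*

*(i) Suppose $N$ omits $\operatorname{msign}$ or is one of the seven chains*
$$\operatorname{msign},\quad A\circ\operatorname{msign},\quad\operatorname{msign}\circ A,\quad A\circ\operatorname{msign}\circ A,\qquad A\in\{\mathrm{RN},\mathrm{CN}\}.$$
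*Then in every shape $m\times n$, $\cos\angle(G,N(G))$ has a positive lower bound.*

*(ii) For every other $N$ and all $m,n\ge3000$, some $G\in\mathbb R^{m\times n}$ has $\langle G,N(G)\rangle<0$.*

In particular, the row normalizations of MuonEq and NorMuon can safely be used together. On the other hand, the two-normalization variants $\mathrm{RN}\circ\mathrm{CN}\circ\operatorname{msign}$ and $\mathrm{CN}\circ\mathrm{RN}\circ\operatorname{msign}$ of Muon+ can diverge. So can $\operatorname{msign}\circ\mathrm{RN}\circ\mathrm{CN}$, and every chain with two matrix signs.

The threshold $3000$ is not optimized, but it does not depend on the length of the chain. For each bad opening of a chain, we construct an input that is sent into a family of matrices that no later normalization can leave or repair. The input is then padded with zeros.

## 4 Conclusion

A shared symmetry rules out ascent exactly when it confines every chain to a Weyl chamber of angular diameter at most a right angle. Among the standard normalizations, the matrix sign is safe exactly when it is used once and combined with nothing but row normalization or nothing but column normalization.

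These are worst-case statements, and they do not predict behavior on the gradients seen in training. For non-polar actions we have determined only the sign of $c(\Gamma)$. We do not know whether it always equals $-1$.

### AI use statement

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## A Appendix: Related work

### A.1 Chained normalizations

Kim et al. (2026) prove convergence for the four two-link chains in Theorem 2(i). Among finite matrix chains, they prove divergence for compositions of $\mathrm{Sgn}$ and $\operatorname{msign}$ that contain both, and for $(\operatorname{msign}\circ\mathrm{RN})^{\circ2}$. Appendix C adapts their sign-matrix and Householder examples, their family of matrices with orthogonal columns, and their device of amplifying a row that the first normalization ignores. For the other finite matrix chains that they study, they prove only that the chain is not an LMO, which leaves convergence undecided.

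Zhang and Lin (2026) determine the dimension dependence of NorMuon's deterministic rate. Lau and Su (2026) derive optimizer classes from layer symmetries and analyze hybrid row-spectral updates. By Table 1, invariance under row permutations and right rotations does not by itself ensure descent.

### A.2 Polar actions and invariant convexity

Without symmetry, ascent follows from Ballantine's (1968) factorization of matrices of positive determinant into positive definite matrices. At the other extreme, Lewis (1996) describes subgradients of invariant convex functions on normal decomposition systems, also called Eaton triples. For these, the confinement of a chain to a chamber is essentially a consequence of his description.

Larotonda and Tam (2026) identify Eaton triples with the polar actions that have $\Pi=W$. Mixon and Qaddura (2022) characterize that class by positive definiteness of the kernel $\max_\gamma\langle x,\gamma y\rangle$. Both hypotheses make the orbit space exactly Euclidean. Theorem 1 assumes only a sign, and its answer is a different class: the last group in Table 1 is safe and has $\Pi\ne W$.

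Our leaves are a version, restricted to principal points, of Wilking's (2007) dual leaves. Their flat part is analogous to the parallel normal fields in the rank rigidity theorem of Olmos (1994). Lemma B.1 contains a linear case of Kleiner's isotropy lemma. We use none of these three results in the proofs.

## B Appendix: Proofs in Section 2

Let $\mathfrak g$ be the Lie algebra of $\Gamma$, so that $\nu_x=(\mathfrak gx)^\perp$. Write $P_x$ for the orthogonal projection onto $\nu_x$, $\Gamma_x$ for the stabilizer, and $V_0$ for the set of principal points. We use three standard facts. The first two are in Bredon (1972), and the third is in Procesi and Schwarz (1985).

- **(F1)** $V_0$ is open, dense and invariant, and its points have conjugate stabilizers. If $x\in V_0$ and $\Gamma_z\subseteq\Gamma_x$, then $z\in V_0$.
- **(F2)** For $x\in V_0$ and a small ball $U\subseteq\nu_x$ around $x$, the map $(\gamma\Gamma_x,z)\mapsto\gamma z$ is a diffeomorphism from $\Gamma/\Gamma_x\times U$ onto a neighborhood of $\Gamma x$. Moreover, $x$ is a nearest point of $\Gamma x$ to each $z\in U$.
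- **(F3)** The gradients $\nabla p(x)$ of invariant polynomials $p$ form the $\Gamma_x$-fixed subspace of $\nu_x$. Its dimension is maximal exactly on $V_0$. In particular, $V\setminus V_0$ is an algebraic set.

Matching is symmetric, and differentiating in $\gamma$ shows that any point matched with $x$ lies in $\nu_x$. By compactness, every orbit contains a point matched with $x$. Hence the leaves partition $V_0$, are permuted by $\Gamma$, and each meets every principal orbit. By (F2),

$$\mathcal L(x)\text{ contains a neighborhood of }x\text{ in }\nu_x.\tag{2}$$

### B.1 Chains and leaves

**Lemma B.1.** *Let $x,y\in V_0$ be matched, and let $z=ax+by$ with $a,b>0$. Then $z\in\mathcal L(x)$. Moreover, $z$ is the unique maximizer of $\langle x,\cdot\rangle$ on $\Gamma z$, and $y$ is the unique maximizer of $\langle z,\cdot\rangle$ on $\Gamma y$. Both maxima are positive.*

*Proof.* We have $\langle x,\gamma z\rangle=a\langle x,\gamma x\rangle+b\langle x,\gamma y\rangle\le\langle x,z\rangle$, and equality forces $\gamma x=x$. Thus $\Gamma_z\subseteq\Gamma_x$, so $z$ is principal and matched with $x$. Since $\Gamma_x$ fixes $z\in\nu_x$, the first maximizer is unique. Similarly, $\langle z,\gamma y\rangle\le\langle z,y\rangle$, and equality forces $\gamma y=y$. Finally, $-I\in\Gamma$ gives $\langle x,y\rangle\ge0$ and $0\notin V_0$, so both maxima are positive. ∎

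*Proof of Lemma 1.* In the setting of Lemma B.1, let $K$ be the convex hull of $\Gamma z$ and a sufficiently small Euclidean ball. Then $N_K(x)=z$. In the same way, a second invariant normalization sends $z$ to $y$. So every point of $\mathcal L(x)$ is the image of $x$ under some $\Gamma$-chain.

Conversely, let $x_0\ne0$ and $x_j=N_{K_j}(x_{j-1})$ for invariant balls $K_1,\dots,K_k$. Any maximizer of $\langle x_{j-1},\cdot\rangle$ on $\Gamma x_j$ is a maximizer on $K_j$ with the same norm as $x_j$, so it equals $x_j$.

Choose principal points $x_j^{(i)}\to x_j$. For $j=1,\dots,k$ in turn, move $x_j^{(i)}$ within its orbit so that it is matched with $x_{j-1}^{(i)}$. Every limit point of the new sequence maximizes $\langle x_{j-1},\cdot\rangle$ on $\Gamma x_j$, so the sequence still converges to $x_j$. Hence $(x_0,x_k)$ is a limit of pairs that lie in a common leaf. ∎

### B.2 The flat part of a leaf

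**Lemma B.2.** *Let $\mathcal P$ consist of the identity and all finite compositions of gradient maps of invariant polynomials. For $x\in V_0$,*
$$F(x)^\perp=\operatorname{span}\{A\Phi(x):A\in\mathfrak g,\ \Phi\in\mathcal P\}.$$

*Proof.* Put $\mathcal L=\mathcal L(x)$. By definition, $F(x)^\perp$ is spanned by the vectors $Az$ with $A\in\mathfrak g$ and $z\in\mathcal L$. It suffices to show that $\mathcal L$ and $\{\Phi(x):\Phi\in\mathcal P\}$ have the same span.

A point matched with $z\in V_0$ lies in $\nu_z$, so it equals some $\nabla p(z)$ by (F3). Thus every point of $\mathcal L$ has the form $\Phi(x)$.

For the converse, we show by induction on the length of $\Phi$ that $\Phi(\mathcal L)\subseteq\operatorname{span}\mathcal L$. Let $\Phi=\Psi\circ\nabla p$ and $z\in\mathcal L$. By (2) and the induction hypothesis, $\Psi\bigl(z+t(\nabla p(z)-z)\bigr)$ lies in $\operatorname{span}\mathcal L$ for small $t$. This vector is polynomial in $t$, so the same holds at $t=1$. ∎

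*Proof of Lemma 2.* Put $F=F(y)$, write $y=y'+\xi$ with $\xi\in F$, and let $y_s=y'+s\xi$. Since $\xi\in\nu_y$, (2) gives $y_s\in\mathcal L(y)$ for $s$ near $1$.

By Lemma B.2, every $A\Phi(y_s)$ lies in $F^\perp$ for $s$ near $1$. It is polynomial in $s$, so it lies in $F^\perp$ for all $s$. Finitely many of these vectors span $F^\perp$ at $s=1$, hence at all but finitely many $s$. By (F3), $y_s$ is also principal for all but finitely many $s$. Outside these exceptions, Lemma B.2 gives $F(y_s)=F$.

Take a nonexceptional $s>0$, and choose $\gamma$ so that $\gamma y_s$ is matched with $y$. Then $\gamma y_s\in\mathcal L(y)$, and so
$$F=F(\gamma y_s)=\gamma F(y_s)=\gamma F.$$
Thus $\gamma$ preserves both $F$ and $F^\perp$, and
$$\langle y,\gamma y_s\rangle=\langle y',\gamma y'\rangle+s\langle\xi,\gamma\xi\rangle\le\|y'\|^2+s\|\xi\|^2=\langle y,y_s\rangle .$$
The left side is the maximum over the orbit of $y_s$. Hence $y_s$ itself is matched with $y$ and lies in $\mathcal L(y)$. Let $s\downarrow0$. ∎

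**Lemma B.3.** *Let $\mathcal L=\mathcal L(y)$ and $H=\{\gamma\in\Gamma:\gamma\mathcal L=\mathcal L\}$. If $u\in V$ is fixed by $H$, then $P_yu\in F(y)$.*

*Proof.* Define an invariant function on $V_0$ by $\varphi(\gamma z)=\langle u,z\rangle$ for $z\in\mathcal L$ and $\gamma\in\Gamma$. It is well defined, because an element that maps one point of $\mathcal L$ into $\mathcal L$ belongs to $H$.

Let $z\in\mathcal L$. By (2), $\varphi=\langle u,\cdot\rangle$ near $z$ in $\nu_z$. So $\varphi$ is smooth by (F2), and $P_z\nabla\varphi(z')=P_zu$ for all $z'\in\nu_z$ near $z$. Invariance gives $\nabla\varphi(z)\in\nu_z$, so taking $z'=z$ shows that $\nabla\varphi(z)=P_zu$ throughout $\mathcal L$. Therefore $P_zP_{z'}u=P_zu$, and by Pythagoras,
$$\|P_{z'}u\|^2=\|P_zu\|^2+\|P_{z'}u-P_zu\|^2\qquad(z'\in\nu_z\text{ near }z).\tag{3}$$

Now let $z_t$, $0\le t\le1$, be the segment between two matched points of $\mathcal L$. It lies in $\mathcal L$ by Lemma B.1. Each $A\in\mathfrak g$ is skew and satisfies $\langle Az_0,z_1\rangle=0$, so $z_{t'}\in\nu_{z_t}$ for all $t,t'$.

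The function $t\mapsto\|P_{z_t}u\|^2$ is smooth, since principal orbits have constant dimension. By (3), it has a local minimum at every $t$, so it is constant. Applying (3) again shows that $P_{z_t}u$ is constant. Hence $P_yu=P_zu\in\nu_z$ for every $z\in\mathcal L$. ∎

### B.3 The classification

*Proof of Theorem 1(i).* Assume $c(\Gamma)\ge0$. Fix $y\in V_0$, with $y'$ as in Lemma 2 and $H$ as in Lemma B.3. Average $y'$ over the closure of $H$ with respect to Haar measure:
$$u=\int_{\overline H}hy'\,dh .$$
The group $H$ preserves $F(y)$, so $u\perp F(y)$. By Lemma B.3, $\|P_yu\|^2=\langle u,P_yu\rangle=0$. Since $y\in\nu_y$, it follows that
$$\int_{\overline H}\langle y,hy'\rangle\,dh=\langle y,u\rangle=0 .$$

By Lemma 2, every $hy'$ lies in the closure of $\mathcal L(y)$. By Lemma 1, the integrand is nonnegative. It is continuous, so it vanishes at the identity, where it equals $\|y'\|^2$. Thus $y\in F(y)$ for every principal $y$.

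This says that $\langle Aa,b\rangle=0$ whenever $A\in\mathfrak g$ and $a,b$ lie in a common leaf. By (2) and bilinearity, the same holds for all $a,b\in\nu_y$. The space $\nu_y$ meets every orbit, at a point matched with $y$. So it is a section. ∎

*Proof of Theorem 1(ii).* Let $\Sigma$ be a section and let $a\in\Sigma$ be principal. Then $\Sigma\subseteq\nu_a$. The smooth map $\Gamma/\Gamma_a\times\Sigma\to V$ is onto, so $\Sigma=\nu_a$ by dimension. In particular, $\mathcal L(a)\subseteq\Sigma$. The compact group $\Pi$ is finite because $\mathfrak g\Sigma\perp\Sigma$.

If $b\in\Sigma$ is principal and $\gamma b$ is matched with $a$, then $\gamma b\in\Sigma$ and $\gamma\Sigma=\nu_{\gamma b}=\Sigma$. So matching between principal points of $\Sigma$ can be tested using $\Pi$ alone.

We claim that the closure of $\mathcal L(a)$ is the chamber $C$ that contains $a$. No principal point of $\Sigma$ lies on a mirror, since its stabilizer fixes $\Sigma$ pointwise. If $b,b'$ are matched and $\rho\in\Pi$ is a reflection with normal $v$, then $\langle b,b'\rangle\ge\langle b,\rho b'\rangle$ gives $\langle b,v\rangle\langle b',v\rangle\ge0$. Hence $\mathcal L(a)\subseteq C$.

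For the reverse inclusion, let $C^\circ$ be the set of points of $C$ with trivial stabilizer in $\Pi$. It is the interior of $C$ with finitely many subspaces of codimension at least two removed, so it is connected. Each $b\in C^\circ$ satisfies $\langle b,b\rangle>\langle b,\pi b\rangle$ for all $\pi\in\Pi\setminus\{I\}$. Therefore all principal points of $\Sigma$ near $b$ are matched with one another. Principal points are dense in $\Sigma$ by (F3), so those in $C^\circ$ lie in a single leaf. This proves the claim.

Every leaf is a $\Gamma$-translate of $\mathcal L(a)$, so Lemma 1 gives the formula for $c(\Gamma)$.

If $W$ fixes $v\ne0$, then $\pm v\in C$ and $c(\Gamma)=-1$. Otherwise the inward unit normals of $C$ form a basis with pairwise nonpositive inner products (Humphreys, 1990, Chapter 1). Their Gram matrix is $I-E$ with $E$ entrywise nonnegative. It is positive definite, so $E$ has spectral radius less than one.

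The edges of $C$ are spanned by the dual basis, whose Gram matrix is $\sum_{j\ge0}E^j$. This matrix is entrywise nonnegative. It is entrywise positive exactly when the graph of $E$ is connected, that is, when $W$ is irreducible. Finally, by bilinearity and the triangle inequality, a nonnegative lower bound on the cosines between edges extends to all pairs in $C$. ∎

### B.4 Examples

*Proof of Proposition 2.* Choose unit vectors $y_1,\dots,y_M$ with trivial stabilizers and distinct orbits, so that $Y=\bigcup_i\Gamma y_i$ spans $V$ and is $\varepsilon$-dense in angle. Outside finitely many hyperplanes, $N_{\operatorname{conv}Y}$ sends $g$ to the point of $Y$ closest in angle. It remains to negate every point of $Y$.

Fix $i$. The fixed spaces of nontrivial group elements, and the lines through the other orbits, all have codimension at least two. So a path $y(t)$ on the unit sphere joins $y_i$ to $-y_i$ and avoids them. Let $Y(t)$ be $Y$ with $\Gamma y_i$ replaced by $\Gamma y(t)$. By compactness, the points of $Y(t)$ are separated uniformly in $t$.

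Take a sufficiently fine partition $t_0<t_1<\cdots$ of the path, and let $K_j$ be the convex hull of $Y(t_j)$ and the ball of radius $1/2$. Then $N_{K_j}$ sends each point of $Y(t_{j-1})$ to the nearest point of $Y(t_j)$, which is its own successor. The composition negates $\Gamma y_i$ and fixes the rest of $Y$. Repeat this for every $i$. ∎

*Proof of Proposition 1.* Put $r=\min(m,n)$.

*Rows 1, 2 and 6.* In row 1, diagonal matrices form a section and $W=B_r$. The chamber $\sigma_1\ge\dots\ge\sigma_r\ge0$ has edges $(1,\dots,1,0,\dots,0)$, whose smallest cosine is $1/\sqrt r$. In row 2 the chamber is an orthant. In row 6, tensors with diagonal slices form a section. An element of $\Pi$ that moves a slice has a fixed space of codimension at least $r\ge2$. So $W=B_r^\ell$, which is reducible and fixes no nonzero vector.

*Row 3.* Take a principal $G$ of rank at least two. Then $\nu_G=\{Y:G^\top Y\text{ is symmetric}\}$ contains $SG$ for every symmetric $S$. If $\nu_G$ were a section, we would have $G^\top(SS'-S'S)G=0$ for all symmetric $S,S'$. These commutators span the skew matrices, which contradicts $\operatorname{rank}G\ge2$.

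*Row 4.* A group element has eigenvalues $\lambda_{ij}=\alpha_i\beta_j$. For $i'\neq i$ and $j'\neq j$, we have $\lambda_{ij}\lambda_{i'j'}=\lambda_{ij'}\lambda_{i'j}$. So it cannot happen that exactly one eigenvalue differs from $1$. There are no reflections, and $c(\Gamma)=-1$.

*Row 5.* Let $\rho_j$ be the Gram matrix of the unfolding of a tensor $T$ along axis $j$. The gradient of $p_j=\frac14\operatorname{tr}\rho_j^2$ is $\rho_j$ applied to $T$ along that axis. If the action were polar, $\langle A\nabla p_1,\nabla p_2\rangle$ would vanish on $V_0$, and hence everywhere, for all $A\in\mathfrak g$.

Take $T=e_1\otimes e_1\otimes e_1+(e_1+e_2)\otimes e_2\otimes e_2$. Then
$$\nabla p_1=(2e_1+e_2)\otimes e_1\otimes e_1+(3e_1+2e_2)\otimes e_2\otimes e_2,$$
$$\nabla p_2=e_1\otimes e_1\otimes e_1+(2e_1+2e_2)\otimes e_2\otimes e_2 .$$
For $A=e_2e_1^\top-e_1e_2^\top$ acting on the first axis, the inner product is $-1+2\neq0$. ∎

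## C Appendix: Proofs in Section 3

### C.1 Chains that descend

*Proof of Theorem 2(i).* All outputs have Frobenius norm at most $\sqrt{mn}$. So it suffices to bound $\langle G,N(G)\rangle$ below by a positive multiple of some norm of $G$.

Suppose $N$ has length $k$ and omits $\operatorname{msign}$, and put $d=\max(m,n)$. Every link preserves entrywise signs and outputs entries of magnitude at most one. The largest entry of $G$ has magnitude at least $d^{-1/2}$ after the first link, and each later link divides it by at most $\sqrt d$. Hence $\langle G,N(G)\rangle\ge d^{-k/2}\max_{ij}|G_{ij}|$.

For $N=\operatorname{msign}$, the inner product is the nuclear norm $\|G\|_*$. Proposition 3 of Kim et al. (2026) gives the lower bound $m^{-1/2}\sum_i\|G_{i:}\|$ for $\mathrm{RN}\circ\operatorname{msign}$, and $m^{-1/2}\|G\|_*$ for $\operatorname{msign}\circ\mathrm{RN}$.

Their row estimate also handles $\mathrm{RN}\circ\operatorname{msign}\circ\mathrm{RN}$. Let $A=\mathrm{RN}(G)$ and $Q=\operatorname{msign}(A)=A((A^\top A)^\dagger)^{1/2}$. Each nonzero row satisfies $\langle A_{i:},Q_{i:}\rangle\ge\|A\|_{\rm op}^{-1}\ge m^{-1/2}$ and $\|Q_{i:}\|\le1$. Therefore $\langle G,\mathrm{RN}(Q)\rangle\ge m^{-1/2}\sum_i\|G_{i:}\|$. The column versions follow by transposition. ∎

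### C.2 Chains that ascend

We write a chain as a word **in order of application**, with letters $\mathtt R,\mathtt C,\mathtt S,\mathtt M$ for $\mathrm{RN},\mathrm{CN},\mathrm{Sgn},\operatorname{msign}$. A word *fails* if some $G$ has $\langle G,N(G)\rangle<0$. Let $J$ be the $5\times5$ all-ones matrix.

**Lemma C.1.** *A word $u\mathtt Mv$ fails in shape $5\times5$ if $u$ omits $\mathtt M$ and contains either $\mathtt S$ or both $\mathtt R$ and $\mathtt C$.*

*Proof.* Let $A=J-2I+2e_1e_1^\top$, whose entries are $\pm1$. Let $G=DAD$ with $D=\operatorname{diag}(t,1,1,1,1)$ and $t>0$. The word $u$ sends $G$ to a positive multiple of $A$.

Put $w=\frac12(0,1,1,1,1)^\top$. On the span of $e_1$ and $w$, the matrix $A$ acts as $\left(\begin{smallmatrix}1&2\\2&2\end{smallmatrix}\right)$, whose matrix sign is $\frac1{\sqrt{17}}\left(\begin{smallmatrix}-1&4\\4&1\end{smallmatrix}\right)$. On the orthogonal complement, $A=-2I$. So $Q=\operatorname{msign}(A)$ is orthogonal, with negative diagonal entries and positive off-diagonal entries.

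Up to positive scalars, all four maps preserve the set $\{Q,\ J-2I,\ \frac25J-I\}$. Each member $Y$ has $Y_{11}<0$. Hence $\langle G,Y\rangle=t^2Y_{11}+O(t)<0$ for large $t$. ∎

**Lemma C.2.** *The words $\mathtt Mv$ and $\mathtt{RM}v$ fail in shape $5\times5$ if $v$ contains $\mathtt S$.*

*Proof.* Let $w=(1,1,\delta,\delta,\delta)^\top$ with $\delta>0$ small, and let $Q=I-2ww^\top/\|w\|^2$. Then $Q$ is orthogonal and $\mathrm{Sgn}(Q)=2I-J$. Also $\mathbf 1^\top Q\mathbf 1>0$, since this quantity tends to $1$ as $\delta\to0$.

The matrix $G=(J+\varepsilon I)Q$ has rows of equal norm and matrix sign $Q$. So the chain reaches $Q$ and stays there until the first $\mathtt S$. Its output is then a positive multiple of $Y=2I-J$ or $Y=I-\frac25J$. In both cases $JY=\lambda J$ with $\lambda<0$. Therefore $\langle G,Y\rangle\to\lambda\,\mathbf 1^\top Q\mathbf 1<0$ as $\varepsilon\downarrow0$. ∎

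**Lemma C.3.** *A word without $\mathtt S$ that begins with $\mathtt{MRM}$, $\mathtt{MRC}$ or $\mathtt{CMR}$ fails in shape $2801\times2$.*

*Proof.* Consider the family of matrices with $400$ rows $a(1,s)$, $400$ rows $a(1,-s)$, one row $(b,0)$ and $2000$ rows $(0,e)$, where $a,b,e,s>0$. Their columns are orthogonal, so $\mathtt M$ and $\mathtt C$ agree on them, and all three letters preserve the family.

The letter $\mathtt R$ keeps $s$ and sets $b/a=\sqrt{1+s^2}$. An $\mathtt M$ or $\mathtt C$ directly after $\mathtt R$ keeps $b/a$ and multiplies $s$ by
$$\left(\frac{1+800/(1+s^2)}{2000+800s^2/(1+s^2)}\right)^{1/2}<1 .$$
At $s=2$ this factor is $\sqrt{161/2640}<1/4$. A further $\mathtt M$ or $\mathtt C$ does nothing.

For small $\varepsilon\ge0$, put $\tau=(1-2000\varepsilon^2)/8$, and let $Q_\varepsilon$ have the following rows, in order:

- $400$ rows $\frac{\sqrt\tau}{20}(1,2)$;
- one row $\sqrt{\tau-399\varepsilon^2}\,(1,-2)$ and $399$ rows $\varepsilon(1,-2)$;
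- one row $(\sqrt{1-2\tau},0)$ and $2000$ rows $(0,\varepsilon)$.

Its columns are orthonormal. For $\varepsilon>0$, the matrix $\mathrm{RN}(Q_\varepsilon)$ belongs to the family, has $s=2$, and does not depend on $\varepsilon$. So if the first $\mathtt M$ outputs $Q_\varepsilon$, the final output $Y$ is a member of the family that does not depend on $\varepsilon$. It has $b/a\le\sqrt5$, and
$$Z:=\frac{\sqrt8}{a}Q_0^\top Y=20\binom12(1,\,s)+\binom1{-2}(1,\,-s)+\beta e_1e_1^\top,\qquad\beta=\frac{\sqrt6\,b}{a}\le\sqrt{30}<\frac{11}2 .$$

For $\mathtt{MRM}$ and $\mathtt{MRC}$, the output has $s<1/2$. Take $x=(1,-1)^\top$ and $G=Q_\varepsilon(xx^\top+\varepsilon I)$, whose matrix sign is $Q_\varepsilon$. As $\varepsilon\downarrow0$, $\langle G,Y\rangle$ tends to a positive multiple of $x^\top Zx=-17+23s+\beta<0$.

For $\mathtt{CMR}$, let $H=\frac15\left(\begin{smallmatrix}4&-3\\-3&4\end{smallmatrix}\right)$, which is positive definite and has unit columns. Take $G=Q_\varepsilon H\operatorname{diag}(1,\varepsilon)$. Then $\mathrm{CN}(G)=Q_\varepsilon H$, whose matrix sign is $Q_\varepsilon$. As $\varepsilon\downarrow0$, $\langle G,Y\rangle$ tends to a positive multiple of $(4,-3)Ze_1=-30+4\beta<0$. ∎

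**Lemma C.4.** *A word without $\mathtt S$ that begins with $\mathtt{RMRM}$ or $\mathtt{RMRC}$ fails in shape $2802\times3$.*

*Proof.* Let $h_1,h_2,h_3$ be the rows of
$$H=\begin{pmatrix}0.02&-0.3&0.3\\-0.3&p&q\\0.3&q&w\end{pmatrix},\qquad q=p+0.02 .$$
Then $h_1\perp h_2$ and $\|h_1\|^2=0.1804$. Choose $p\in(10,10.1)$ so that $\|h_1\|^2+\|h_2\|^2=202$, and then $w\in(49,50)$ so that $\|h_3\|^2=2600$. The matrix $H$ is positive definite, because $pw-q^2>385$ and
$$\det H=0.02(pw-q^2)-0.09(p+2q+w)>7.7-7.3>0 .$$

Put $\sigma=\sqrt{2-\|h_1\|^2}/\|h_2\|$, which lies in $(0.094,0.095)$. Let $Q$ have the two rows $(1,\pm\sigma,0)/\sqrt2$, then $200$ rows $(0,1/\|h_2\|,0)$, and then $2600$ rows $(0,0,1/\|h_3\|)$. Its columns are orthonormal, and $G=QH$ has unit rows. So $\mathtt{RM}$ sends $G$ to $Q$.

From then on the columns remain orthogonal, $\mathtt M$ and $\mathtt C$ agree, and the first two rows have the form $a(1,\pm s,0)$ with $a,s>0$. Only an $\mathtt M$ or $\mathtt C$ directly after $\mathtt R$ changes $s$, and it multiplies $s$ by at most $\sqrt{2/200}$. Thus the output has $s\le\sigma/10<0.0095$.

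The first row of $G$ is $(h_1+\sigma h_2)/\sqrt2$. Its inner product with the first output row is a positive multiple of
$$(0.02-0.3\sigma)+s(\sigma p-0.3)<-0.0082+0.0095\cdot0.66<0 .$$
Multiply the first row of $G$ by a large positive constant. The word begins with $\mathtt R$, so the output is unchanged, and the total inner product becomes negative. ∎

*Proof of Theorem 2(ii).* All four maps commute with zero padding, and transposition exchanges $\mathtt R$ and $\mathtt C$. So it suffices to reduce every word, up to this exchange, to one of the four lemmas.

Write the word as $u\mathtt Mv$, where $u$ omits $\mathtt M$. By Lemma C.1, we may assume that $u$ is empty, $\mathtt R$ or $\mathtt C$. By Lemma C.2, we may assume that $v$ omits $\mathtt S$. If $v$ is empty, the word is one of the seven. Otherwise transpose if necessary, so that $v$ begins with $\mathtt R$.

- If $u=\mathtt C$, Lemma C.3 applies.
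- If $u$ is empty, the word is $\mathtt{MR}$, which is one of the seven, or Lemma C.3 applies.
- If $u=\mathtt R$, the word is $\mathtt{RMR}$, which is one of the seven, or Lemma C.4 applies. ∎
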